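# Odd periodic points and viscosity approximation for an asymptotically nonexpansive mapping and a generalized equilibrium problem in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity scheme of Osward, Kumar and Sangago for a generalized equilibrium problem and an asymptotically nonexpansive mapping $T$ in a real Hilbert space, without assuming that $T$ is asymptotically regular. Suppose that a common solution exists, that the parameters satisfy the usual size conditions, and that the viscosity parameters vary slowly (monotonicity suffices). We prove that $\|x_n-T^{n(n-1)/2}w\|\to0$, where $w$ is determined by a variational inequality. Consequently, the scheme converges strongly to a common solution for all admissible data if and only if $T$ has no periodic point of odd period greater than one. An example shows that the slow variation condition cannot be omitted even for asymptotically regular nonexpansive mappings, so the earlier theorem needs a correction.

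**Keywords:** Asymptotically nonexpansive mapping, Generalized equilibrium problem, Viscosity approximation, Periodic points, Banach limit

**Mathematics Subject Classification:** 47H09, 47H25, 47J20, 47J25

## Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_B$ is the metric projection onto a closed convex set $B$. The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence.

Following Goebel and Kirk [1], we call $T:C\to C$ *asymptotically nonexpansive* when there are constants $k_n\ge1$ with $k_n\to1$ and
$$\|T^nx-T^ny\|\le k_n\|x-y\|,\qquad x,y\in C,\ n\ge1 .$$
Its fixed point set is $\operatorname{Fix}(T)$. It is *asymptotically regular* if $T^{n+1}x-T^nx\to0$ for each $x\in C$. We say that $T$ *has no odd periods* if $\operatorname{Fix}(T^q)=\operatorname{Fix}(T)$ for every odd $q$.

Let $A:C\to H$ be $\alpha$-inverse strongly monotone, that is, $\alpha>0$ and $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. Let $F:C\times C\to\mathbb R$ have the following properties for all $x,y,z\in C$:

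- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The generalized equilibrium problem asks for $x\in C$ with
$$F(x,y)+\langle Ax,y-x\rangle\ge0\qquad\text{for all }y\in C. \tag{1}$$
It contains the equilibrium problem of Blum and Oettli [2] ($A=0$) and the variational inequality ($F=0$). We write $EP(F,A)$ for its solution set, and $EP(F)$ and $VI(C,A)$ in these two special cases. We put $\Omega=\operatorname{Fix}(T)\cap EP(F,A)$.

For nonexpansive $T$, Takahashi and Takahashi [3] gave a method that converges strongly to a point of $\Omega$, and Zhang and Wang [4] removed one of its conditions. For asymptotically nonexpansive $T$, Osward, Kumar and Sangago [5] considered the following scheme of Halpern–Moudafi type [6, 7]:
$$x_1\in C,\qquad z_n=J_{\lambda_n}(x_n-\lambda_nAx_n),\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nz_n. \tag{2}$$
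Here $J_\lambda$ is the resolvent of $F$ (Lemma 1) and $f:C\to C$ is a contraction with constant $\rho\in[0,1)$. The basic conditions on the parameters are

- (C1) $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $0<a\le\lambda_n\le b<2\alpha$.

**Theorem 1** (as asserted in [5, Theorem 2]). *Suppose that $\Omega\neq\emptyset$, that $T$ is asymptotically regular, that (C1) and (C2) hold, and that $\lambda_n-\lambda_{n+1}\to0$ and $(k_n-1)/\alpha_n\to0$. Then (2) converges strongly to $z=P_\Omega f(z)$.*

Regularity hypotheses are customary for anchored iterations that use the single power $T^n$. Schu [8] needs a strengthened regularity condition, and [9, 10] assume that the iterates satisfy $x_n-Tx_n\to0$. Such hypotheses have been avoided by changing the algorithm, for example by using Cesàro means of the powers [11] or additional projections [12]. We know of no earlier description of what (2) itself does without them.

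We give such a description under (C1), (C2) and

- (C3) $\sum_n(k_n-1-\kappa\alpha_n)^+<\infty$ for some $\kappa\in[0,1-\rho)$;
- (C4) $|\alpha_{n+1}-\alpha_n|\le\varepsilon_n\alpha_n+\varepsilon_n'$, where $\varepsilon_n,\varepsilon_n'\ge0$, $\varepsilon_n\to0$ and $\sum\varepsilon_n'<\infty$.

Condition (C3) is of the type used in [11]. It holds if $(k_n-1)/\alpha_n\to0$, and also if $\sum(k_n-1)<\infty$. Condition (C4), taken from [13], holds for every monotone sequence satisfying (C1).

Assuming (C1)–(C4) and $\Omega\ne\emptyset$, Theorem 2 determines the iterates of (2) up to a term tending to zero in norm. It shows that absence of odd periods is the necessary and sufficient condition on $T$ for convergence with all $F$, $A$ and $f$. This condition is much weaker than asymptotic regularity. For instance, it holds for $-I$, for plane rotations of even or infinite order, and for the right shift on $\ell^2$. No condition on $\lambda_n-\lambda_{n+1}$ is needed. Under the same assumptions, Theorem 3 obtains convergence for every $T$ by means of a relaxation that may tend to zero.

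Condition (C4) does not appear in Theorem 1. However, the proof in [5] treats as summable an error term containing $|\alpha_n-\alpha_{n-1}|$, and Example 1 shows that Theorem 1 is false as stated. Theorem 4 shows that (C4) is unnecessary when the asymptotic regularity is uniform on bounded sets.

The main new tool is Lemma 7, a nonlinear ergodic theorem along the triangular numbers. Its model is the linear theory of polynomial ergodic averages, in which van der Corput's argument eliminates everything except the periodic part; see [14, 15]. The use of invariant means follows Takahashi [16] and Shioji and Takahashi [17].

## Preliminaries

Throughout, $T$, $F$ and $A$ are as above and $\Omega\ne\emptyset$. All our statements are invariant under translations of $H$, so in proofs we may place the origin at any point of $\Omega$.

**Lemma 1** [2, 18]. *For $\lambda>0$ and $x\in H$, exactly one point $J_\lambda x\in C$ satisfies*
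$$F(J_\lambda x,y)+\tfrac1\lambda\langle y-J_\lambda x,J_\lambda x-x\rangle\ge0\qquad\text{for all }y\in C.$$
*The mapping $J_\lambda$ is firmly nonexpansive.*

**Lemma 2** [19]. *If $R:C\to C$ is asymptotically nonexpansive, $u_n\in C$, $u_n\rightharpoonup u$ and $u_n-Ru_n\to0$, then $Ru=u$.*

Put $S_\lambda=J_\lambda(I-\lambda A)$. The next estimates are standard.

**Lemma 3.** *Let $0<a\le\lambda\le b<2\alpha$ and $\nu=1-b/(2\alpha)$. Then $S_\lambda$ is nonexpansive, and $\operatorname{Fix}(S_\lambda)=EP(F,A)$ is closed and convex. For $x\in C$ and $p\in EP(F,A)$,*
$$\|S_\lambda x-p\|^2\le\|x-p\|^2-\nu\|x-S_\lambda x\|^2,\qquad \|x-S_ax\|\le2\|x-S_\lambda x\|. \tag{3}$$

*Proof.* The fixed points are identified by Lemma 1. For $x,y\in C$, put $e=\lambda(Ax-Ay)$ and $r=(x-S_\lambda x)-(y-S_\lambda y)$. Firm nonexpansiveness and inverse strong monotonicity give
$$\|S_\lambda x-S_\lambda y\|^2\le\|x-y\|^2-\frac{2\alpha-\lambda}{\lambda}\|e\|^2-\|r-e\|^2\le\|x-y\|^2-\Big(1-\frac\lambda{2\alpha}\Big)\|r\|^2 ,$$
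where the last step minimizes over $e$. This proves everything except the second inequality in (3).

For that inequality, let $u=S_ax$ and $u'=S_\lambda x$. Test the inequality defining each of these points at the other, add, and use (A2). The result is
$$\|u'-u\|^2\le(1-a/\lambda)\langle u'-u,u'-x\rangle .$$
Hence $\|u'-u\|\le\|u'-x\|$. □

A *Banach limit* is a positive, shift-invariant linear functional $\mu$ on $\ell^\infty$ with $\mu(1)=1$. We write $\mu(b_n)$ for its value at $(b_n)$.

A sequence in $H$ or $\mathbb R$ is *limit periodic* if it is a uniform limit of periodic sequences. Such sequences are preserved by shifts, sums, inner products and Lipschitz maps. Each has a Cesàro mean $M(g_n)$, and in the real case $\mu(g_n)=M(g_n)$ for every Banach limit.

If $(g_n)$ is limit periodic, then for each $\varepsilon>0$ there is $m$ such that $\|g_{n+jm}-g_n\|\le\varepsilon$ for all $n,j\ge1$. It follows that a weakly convergent limit periodic sequence is constant, and that a nonnegative one with mean zero vanishes identically.

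Set
$$s_n=\frac{n(n-1)}2,\qquad K=\overline{\bigcup_{q\ge1}\operatorname{Fix}(T^q)},\qquad D=\{v\in K:\ T^{s_n}v\in EP(F,A)\text{ for all }n\ge1\}.$$
Note that
$$s_1=0,\qquad s_{n+h}=s_n+nh+s_h,\qquad s_{n+2q}\equiv s_n\pmod q. \tag{4}$$

**Lemma 4.** *The sets $\operatorname{Fix}(T^q)$, $K$, $D$ and $\Omega$ are closed and convex, and $\Omega\subset D\subset EP(F,A)$. If $T0=0$, then $T$ maps $K$ onto $K$ and agrees there with an orthogonal operator $U$ of $H_0=\overline{\operatorname{span}}\,K$. For $y\in H_0$, the sequence $(U^{s_n}y)$ is limit periodic.*

*Proof.* Assume $T0=0$. Let $x,y\in\operatorname{Fix}(T^q)$, $t\in[0,1]$ and $u=tx+(1-t)y$. Then
$$\begin{aligned}\|T^{jq}u-u\|^2&=t\|T^{jq}u-x\|^2+(1-t)\|T^{jq}u-y\|^2-t(1-t)\|x-y\|^2\\&\le t(1-t)(k_{jq}^2-1)\|x-y\|^2 .\end{aligned}$$
So $T^{jq}u\to u$, and $T^qu=u$ by continuity. Thus $\operatorname{Fix}(T^q)$ is convex. So is $K$, because any two periodic points have a common period.

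Next, $\|Tx-Ty\|\le k_{jq+1}\|x-y\|$ for all $j$, so $T$ is nonexpansive on $\operatorname{Fix}(T^q)$. Since $T^q$ is the identity there, $T$ is a surjective isometry of this set, and hence of $K$. As it fixes $0$, it preserves inner products on $K$, and therefore extends to an orthogonal operator $U$ of $H_0$.

The claims about $D$ and $\Omega$ now follow from Lemma 3. The last claim follows from (4), since $U$-periodic vectors are dense in $H_0$. □

We may therefore define a nonexpansive mapping
$$G:K\to K,\qquad Gv=M(T^{s_n}v).$$
By convexity, $G(D)\subset EP(F,A)$. Let $q(T)$ be the least odd $q$ with $\operatorname{Fix}(T^q)\ne\operatorname{Fix}(T)$, with $q(T)=\infty$ if $T$ has no odd periods.

**Lemma 5.** *With $P=P_{\operatorname{Fix}(T)}$,*
$$\|Gv-Pv\|\le q(T)^{-1/2}\|v-Pv\|\qquad(v\in K).$$
*In particular, $G(D)\subset\Omega$ if $T$ has no odd periods. On the other hand, if $T^qv=v\neq Tv$ with $q$ odd, then $Gv\notin\operatorname{Fix}(T)$.*

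*Proof.* For a root of unity $\zeta$ of order $d$, let $g(\zeta)=M(\zeta^{s_n})$. By (4), the classical computation for Gauss sums gives
$$|g(\zeta)|^2=\frac1{(2d)^2}\sum_{h=0}^{2d-1}\zeta^{s_h}\sum_{n=1}^{2d}\zeta^{nh}=\frac{1+\zeta^{s_d}}{2d}=\begin{cases}1/d,&d\text{ odd},\\0,&d\text{ even}.\end{cases} \tag{5}$$

Assume $T0=0$. By density it suffices to treat $v\in\operatorname{Fix}(T^q)$. In the complexification of $H_0$ there is an orthogonal decomposition $v=\sum_{\zeta^q=1}v_\zeta$ with $Uv_\zeta=\zeta v_\zeta$, and $Gv=\sum g(\zeta)v_\zeta$. The component $v_1$ is the centroid of the orbit of $v$, so it lies in $\operatorname{Fix}(T)$. Since $v-v_1\perp\operatorname{Fix}(T)$, we have $v_1=Pv$.

Suppose that $v_\zeta\ne0$ for some $\zeta$ of odd order $d>1$. The point
$$\frac dq\sum_{j=0}^{q/d-1}T^{jd}v=\sum_{\omega^d=1}v_\omega$$
lies in $K$ and is fixed by $T^d$ but not by $T$. Hence $d\ge q(T)$, and (5) gives the inequality.

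If $q$ is odd and $Tv\ne v$, then $g(\zeta)v_\zeta\ne0$ for some $\zeta\ne1$. Hence $UGv\ne Gv$. □

The next lemma is a version of the argument of [17].

**Lemma 6.** *Assume (C1). Let $0<c\le\frac12$ and let $(t_n)$ be bounded and nonnegative. There is a positive linear functional $\mu$ on $\ell^\infty$, with $\mu(1)=1$, that has the following property. Whenever $(b_n)\in\ell^\infty$ and $(\gamma_n)\in\ell^1$ satisfy*
$$t_{n+1}\le(1-c\alpha_n)t_n+\alpha_nb_n+\gamma_n\qquad\text{for all large }n, \tag{6}$$
*we have $c\limsup t_n\le\mu(b_n)$. Under (C4), $\mu$ can be taken to be a Banach limit.*

*Proof.* Put
$$a_j=c\alpha_j,\qquad \pi_{j,N}=\prod_{i=j+1}^N(1-a_i),\qquad \omega_{j,N}=a_j\pi_{j,N},\qquad \mu_N(b)=\sum_{j=1}^N\omega_{j,N}b_j .$$
By (C1), $\pi_{j,N}\to0$ for fixed $j$, and $\mu_N(1)=1-\pi_{0,N}\to1$. Hence $\mu_N(b)\to0$ for null sequences $b$, and $\sum_{j\le N}\pi_{j,N}|\gamma_j|\to0$ for $\gamma\in\ell^1$.

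Choose $N_i\to\infty$ with $t_{N_i+1}\to\limsup t_n$, and let $\mu$ be a weak* cluster point of $(\mu_{N_i})$. Iterating (6) gives $ct_{N+1}\le\mu_N(b)+o(1)$, which proves the first assertion.

Under (C4), since $a_{j+1}\le\frac12$, we have for $j<N$
$$|\omega_{j+1,N}-\omega_{j,N}|=\pi_{j+1,N}|a_{j+1}-a_j+a_ja_{j+1}|\le2(\varepsilon_j+a_{j+1})\omega_{j,N}+2\pi_{j,N}\varepsilon_j' .$$
The sum of the right side over $j<N$ tends to $0$, as do $\omega_{1,N}$ and $\omega_{N,N}$. Summation by parts now shows that $\mu$ is shift invariant. □

**Lemma 7.** *Let $\mu$ be a Banach limit, let $0<a<2\alpha$, and let $(x_n)$ be a bounded sequence in $C$ with*
$$\mu(\|x_{n+1}-T^nx_n\|^2)=0,\qquad\mu(\|x_n-S_ax_n\|^2)=0 .$$
*Then there is $v\in D$ such that, for every limit periodic sequence $(g_n)$ in $H$,*
$$\mu\langle g_n,x_{n+i}\rangle=M\langle g_n,T^{s_{n+i}}v\rangle,\qquad i=0,1. \tag{7}$$

*Proof.* Assume $0\in\Omega$. For bounded sequences $Y=(y_n)$ and $Y'=(y_n')$ in $H$, put $[Y,Y']=\mu\langle y_n,y_n'\rangle$. Factoring out the null vectors and completing gives a Hilbert space $\mathcal H$ with norm $|\cdot|$. Changing finitely many terms of a sequence does not change its class. The shift $\sigma(y_n)=(y_{n+1})$ is an orthogonal operator of $\mathcal H$.

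Let $\mathcal C$ be the closure in $\mathcal H$ of the bounded $C$-valued sequences. It is convex, and $\sigma\mathcal C=\mathcal C$. Define
$$\mathbf TY=(Ty_n),\qquad\mathbf SY=(S_ay_n),\qquad R_jY=\sigma^{-1}\big((T^{n+j}y_n)_n\big)\quad(j\in\mathbb Z).$$
These maps are Lipschitz for $|\cdot|$, so they extend to self-maps of $\mathcal C$. The map $\mathbf S$ is nonexpansive. So is each $R_j$, because $k_{n+j}\to1$. Directly from the definitions,
$$\mathbf TR_j=R_j\mathbf T=R_{j+1},\qquad R_h\sigma^h=\sigma^hR_0\quad(h\ge1). \tag{8}$$
The set $\mathcal D=\operatorname{Fix}(R_0)$ is closed and convex. It contains $0$ and $X=(x_n)$, and moreover $\mathbf SX=X$.

*Step 1: $\mathbf T$ is a surjective isometry of $\mathcal D$.* By (8), $\mathbf T\mathcal D\subset\mathcal D$, and on $\mathcal D$ we have $\mathbf T=R_1$ and $R_{-1}\mathbf T=I$. Since $R_1$ and $R_{-1}$ are nonexpansive, $\mathbf T$ is isometric on $\mathcal D$.

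For $Y\in\mathcal D$, the point $Y'=R_{-1}Y$ satisfies $\mathbf TY'=Y$ and $R_0Y'=R_{-1}\mathbf TY'=Y'$. Thus $\mathbf T\mathcal D=\mathcal D$.

As in Lemma 4, $\mathbf T|_{\mathcal D}$ extends to an orthogonal operator $V$ of $\mathcal E=\overline{\operatorname{span}}\,\mathcal D$. Let $Q_h$ be the orthogonal projection of $\mathcal E$ onto $\ker(I-V^h)$. By von Neumann's mean ergodic theorem, the Cesàro means of the powers of $V^h$, and those of $V^{-h}$, converge strongly to $Q_h$. In particular, $Q_h\mathcal D\subset\mathcal D$.

*Step 2: for $Y,Z\in\mathcal E$ and $h\ge1$,*
$$[Y,\sigma^hZ]=[Q_hY,\sigma^hZ]. \tag{9}$$
By bilinearity and continuity, we may take $Y,Z\in\mathcal D$. By (8), $R_hY=V^hY$ and $R_h\sigma^hZ=\sigma^hZ$. Hence $|V^hY-\sigma^hZ|\le|Y-\sigma^hZ|$, that is,
$$[Y,\sigma^hZ]\le[V^hY,\sigma^hZ].$$
Apply this to each $V^{jh}Y\in\mathcal D$. The bounded two-sided sequence $j\mapsto[V^{jh}Y,\sigma^hZ]$ is then nondecreasing. Its Cesàro limits at $+\infty$ and at $-\infty$ both equal $[Q_hY,\sigma^hZ]$. So it is constant, and (9) follows.

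*Step 3: removal of the nonperiodic part.* Let $\mathcal P_m\subset\mathcal H$ consist of the $m$-periodic sequences. On it, $|Y|^2=\frac1m\sum_{r=1}^m\|y_r\|^2$. So $\mathcal P_m$ is closed, and equality in $\mathcal P_m$ is termwise equality.

Let $\Pi_m$ be the orthogonal projection onto $\mathcal P_m$. The projections $\Pi_{l!}$ converge strongly to the projection $\Pi$ onto $\overline{\bigcup_m\mathcal P_m}$, and $\Pi$ commutes with $\sigma$.

Likewise, $X_\infty=\lim_lQ_{l!}X$ exists, and $X'=X-X_\infty$ satisfies $Q_hX'=0$ for all $h$. By (9), the vectors $\sigma^hX'$, $h\ge0$, are pairwise orthogonal. They have equal norms, so they tend weakly to $0$. For $Y\in\mathcal P_m$ we get
$$[Y,X']=[Y,\sigma^{jm}X']\to0\qquad(j\to\infty).$$
Hence $\Pi X'=0$ and $\Pi X=\lim_l\Pi Q_{l!}X$.

*Step 4: identification of the periodic part.* For a bounded $C$-valued sequence $Y$, the terms of $\eta=\Pi_mY$ are given by
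$$\langle\eta_r,y\rangle=m\,\mu\big(\mathbf 1_{\{n\equiv r\ (\mathrm{mod}\ m)\}}\langle y_n,y\rangle\big),\qquad y\in H.$$
They lie in every closed half-space containing $C$, hence in $C$. By continuity, $\Pi_mY$ is $C$-valued for every $Y\in\mathcal C$.

Suppose that $R:\mathcal C\to\mathcal C$ is $L$-Lipschitz, $RY=Y$, $\eta=\Pi_mY$ and $R\eta\in\mathcal P_m$. Since $Y-\eta\perp\mathcal P_m$,
$$|R\eta-\eta|^2=|RY-R\eta|^2-|Y-\eta|^2\le(L^2-1)|Y-\eta|^2 . \tag{10}$$

Take $Y=Q_qX\in\mathcal D$, and let $m$ be a multiple of $q$. Applying (10) with $R=\mathbf T^{jq}$ and $L=k_{jq}$ gives $\mathbf T^{jq}\eta\to\eta$. Hence $\mathbf T^q\eta=\eta$, that is, $\eta_n\in\operatorname{Fix}(T^q)$ for all $n$. The sequence $(T^n\eta_n)$ is therefore $m$-periodic, and (10) applies with $R=R_0$ and $L=1$. It yields $\eta_{n+1}=T^n\eta_n$, so $\eta_n=T^{s_n}\eta_1$.

Thus $\Pi_mQ_qX$ belongs to the set $\{(T^{s_n}v)_n:v\in K\}$. This set is isometric to $K$, hence closed in $\mathcal H$. Letting first $m$ and then $q$ tend to infinity through factorials, we obtain $\Pi X=(T^{s_n}v)_n$ for some $v\in K$.

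Finally, (10) with $R=\mathbf S$ and $Y=X$ shows that all terms of $\Pi_mX$ lie in $EP(F,A)$. Therefore
$$M\big(\operatorname{dist}(T^{s_n}v,EP(F,A))^2\big)\le|\Pi X-\Pi_{l!}X|^2\to0 .$$
The sequence on the left is nonnegative and limit periodic, so it vanishes, and $v\in D$. Limit periodic sequences lie in the range of $\Pi$, and $\Pi\sigma^iX=\sigma^i\Pi X$. This gives (7). □

## Main results

Along with (2) we consider its relaxed form
$$z_n=S_{\lambda_n}x_n,\qquad y_n=\beta_nz_n+(1-\beta_n)T^nz_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n, \tag{11}$$
where $x_1\in C$ and $0\le\beta_n\le\beta<1$. Scheme (2) is the case $\beta_n=0$. We denote by $z$ the unique fixed point of the contraction $P_\Omega f$.

**Theorem 2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Suppose that $F$ satisfies (A1)–(A4), $A:C\to H$ is $\alpha$-inverse strongly monotone, $f:C\to C$ is a $\rho$-contraction, $T:C\to C$ is asymptotically nonexpansive, and $\Omega\ne\emptyset$. Assume (C1)–(C4), and let $(x_n)$ be generated by (2).*

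*(a) Exactly one $w\in D$ satisfies*
$$M\big\langle f(T^{s_n}w)-T^{s_{n+1}}w,\ T^{s_{n+1}}v-T^{s_{n+1}}w\big\rangle\le0\qquad\text{for all }v\in D, \tag{12}$$
*and for this point*
$$\lim_{n\to\infty}\|x_n-T^{n(n-1)/2}w\|=0 .$$

*(b) The following are equivalent:*

1. *$(x_n)$ converges weakly;*
2. *$(x_n)$ converges strongly to $z$;*
3. *$\langle f(z)-z,Gv-z\rangle\le0$ for all $v\in D$.*

*(c) If $T$ has no odd periods, then $x_n\to z=P_\Omega f(z)$.*

*(d) If $T$ has a periodic point of odd period greater than one, then there is $u\in C$ such that, for $F=0$, $A=0$ and $f\equiv u$, the sequence $(x_n)$ fails to converge weakly for every $x_1\in C$.*

*Proof.* We may assume $z=0$, so that $\langle f(0),p\rangle\le0$ for all $p\in\Omega$.

*Step 1: basic estimates.* For later use we carry out this step for (11), using only (C1)–(C3). Put
$$c=\frac{1-\rho-\kappa}2,\qquad\gamma_n=(k_n-1-\kappa\alpha_n)^+,\qquad\theta_n=\alpha_n\rho+(1-\alpha_n)k_n .$$
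Then
$$\theta_n\le1-c\alpha_n+\gamma_n,\qquad\theta_n^2\le1-c\alpha_n+2\gamma_n+\gamma_n^2 . \tag{13}$$
Since $\|y_n\|\le k_n\|x_n\|$,
$$\|x_{n+1}\|\le\theta_n\|x_n\|+\alpha_n\|f(0)\|\le(1+\gamma_n)\max\{\|x_n\|,\|f(0)\|/c\}.$$
As $\sum\gamma_n<\infty$, all the sequences in (11) are bounded, and $x_{n+1}-y_n\to0$.

Let
$$r_n=\|x_n-z_n\|^2,\qquad d_n=\|z_n-T^nz_n\|^2,\qquad\Delta_n=\nu r_n+(1-\beta)\beta_nd_n .$$
By (3),
$$\|y_n\|^2=\beta_n\|z_n\|^2+(1-\beta_n)\|T^nz_n\|^2-\beta_n(1-\beta_n)d_n\le k_n^2\|x_n\|^2-\Delta_n .$$
The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ now gives
$$\begin{aligned}\|x_{n+1}\|^2&\le\big(\alpha_n\rho\|x_n\|+(1-\alpha_n)\|y_n\|\big)^2+2\alpha_n\langle f(0),x_{n+1}\rangle\\&\le\theta_n^2\|x_n\|^2-(1-\alpha_n)^2\Delta_n+2\alpha_n\langle f(0),x_{n+1}\rangle .\end{aligned}$$
By (13), there is a summable sequence $(\gamma_n')$ such that, for large $n$,
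$$\|x_{n+1}\|^2\le(1-c\alpha_n)\|x_n\|^2-\tfrac12\Delta_n+2\alpha_n\langle f(0),x_{n+1}\rangle+\gamma_n' . \tag{14}$$
Applying any Banach limit $\mu$ gives $\mu(r_n)=\mu(\beta_nd_n)=0$. Moreover,
$$\|x_{n+1}-T^nx_n\|\le\|x_{n+1}-y_n\|+\beta_n\sqrt{d_n}+k_n\sqrt{r_n},\qquad\|x_n-S_ax_n\|\le2\sqrt{r_n}.$$
Thus $(x_n)$ satisfies the hypotheses of Lemma 7 for every Banach limit.

*Step 2: existence and uniqueness of $w$.* Define $\Phi:D\to H_0$ by
$$\langle\Phi(w),y\rangle=M\langle f(U^{s_n}w),U^{s_{n+1}}y\rangle,\qquad y\in H_0 .$$
Since $U$ is orthogonal, $\Phi$ is $\rho$-Lipschitz. Condition (12) reads $\langle\Phi(w)-w,v-w\rangle\le0$ for all $v\in D$, that is, $w=P_D\Phi(w)$. The contraction principle gives exactly one solution.

*Step 3: proof of (a).* Now let $\beta_n=0$. Put $\xi_n=T^{s_n}w$, $g_n=f(\xi_n)-\xi_{n+1}$ and $t_n=\|x_n-\xi_n\|^2$. Since $\xi_n\in EP(F,A)$, we have $T^nS_{\lambda_n}\xi_n=\xi_{n+1}$. Hence $\|T^nz_n-\xi_{n+1}\|\le k_n\|x_n-\xi_n\|$. From
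$$x_{n+1}-\xi_{n+1}=\big[\alpha_n(f(x_n)-f(\xi_n))+(1-\alpha_n)(T^nz_n-\xi_{n+1})\big]+\alpha_ng_n$$
we obtain
$$t_{n+1}\le\theta_n^2t_n+2\alpha_n\langle g_n,x_{n+1}-\xi_{n+1}\rangle .$$
By (13) and Lemma 6, there is a Banach limit $\mu$ with
$$c\limsup t_n\le2\mu\langle g_n,x_{n+1}-\xi_{n+1}\rangle .$$
The sequence $(g_n)$ is limit periodic. By Lemma 7, the right side equals $2M\langle g_n,T^{s_{n+1}}v-\xi_{n+1}\rangle$ for some $v\in D$. This is nonpositive by (12), so $t_n\to0$.

*Step 4: proof of (b)–(d).* If $(x_n)$ converges weakly, then so does the limit periodic sequence $(\xi_n)$, which must be constant. Since $\xi_1=w$ and $\xi_2=Tw$, we get $w\in\Omega$. Taking $v\in\Omega$ in (12) gives $w=P_\Omega f(w)$, so $w=z$.

Conversely, $w=z$ implies $x_n\to z$ by (a). By uniqueness, $w=z$ holds exactly when $z$ satisfies (12), and this is condition 3. This proves (b).

If $T$ has no odd periods, then $G(D)\subset\Omega$ by Lemma 5. Condition 3 then holds, which proves (c).

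For (d), let $T^qv=v\ne Tv$ with $q$ odd, and put $u=Gv$. By Lemma 5, $u\notin\operatorname{Fix}(T)$. For $F=0$, $A=0$ and $f\equiv u$, we have $D=K$ and $z=P_{\operatorname{Fix}(T)}u$. Hence
$$\langle f(z)-z,Gv-z\rangle=\|u-z\|^2>0,$$
and (b) excludes weak convergence. □

For nonexpansive mappings, a fixed relaxation is a familiar way of ensuring convergence of Halpern's method [20]. In our setting a vanishing relaxation is enough to remove the effect of odd periods.

**Theorem 3.** *Under the hypotheses of Theorem 2, let $(x_n)$ be generated by (11). If $T$ has no odd periods, or if $\alpha_n=o(\beta_n)$, then $x_n\to z$.*

*Proof.* Assume $z=0$. Let $\mu$ be the Banach limit given by Lemma 6 for $t_n=\|x_n\|^2$, and let $v\in D$ be given by Lemma 7. By (14) and (7),
$$c\limsup\|x_n\|^2\le2\langle f(0),Gv\rangle .$$
It suffices to show that $Gv\in\Omega$. In the first case this is Lemma 5.

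In the second case, (14) implies (6) with $b_n=2\langle f(0),x_{n+1}\rangle-Ld_n$, for every $L>0$. Thus $\mu(b_n)\ge0$ for every $L$, which forces $\mu(d_n)=0$. Together with $\mu(r_n)=0$, this gives $\mu(\|x_{n+1}-x_n\|^2)=0$.

Apply (7) to $g_n=T^{s_{n+1}}v-T^{s_n}v$. Then
$$M(\|g_n\|^2)=\mu\langle g_n,x_{n+1}-x_n\rangle=0 .$$
In particular $g_1=Tv-v=0$, and so $Gv=v\in\Omega$. □

**Remark 1.** No relaxation with $\beta_n=O(\alpha_n)$ works for all $T$. Take $C=\mathbb C$, $Tx=\zeta x$ with $\zeta=e^{2\pi i/3}$, $F=0$, $A=0$ and $f\equiv1$. If $x_n\to z=0$, then $u_n=\zeta^{-s_n}x_n$ satisfies
$$u_{n+1}-u_n=\alpha_n(\zeta^{-s_{n+1}}+o(1)).$$
By (C4) and summation by parts, $u_{N+1}=(g(\bar\zeta)+o(1))\sum_{n\le N}\alpha_n$. This is unbounded by (5), a contradiction.

We next examine the role of (C4).

**Theorem 4.** *Assume the hypotheses of Theorem 2 except (C4). If $T^{n+1}x-T^nx\to0$ uniformly on bounded subsets of $C$, then (2) converges strongly to $z$.*

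*Proof.* Assume $z=0$. Step 1 of the proof of Theorem 2 still applies. Since $x_{n+1}-T^nz_n\to0$ and $T^{n+1}z_n-T^nz_n\to0$, we have $x_n-Tx_n\to0$.

Fix $\varepsilon>0$. There is $L$ such that $2\langle f(0),x_n\rangle\le\varepsilon+Lr_n$ for all large $n$. Otherwise some subsequence would satisfy $r_{n_i}\to0$ and $x_{n_i}\rightharpoonup p$ with $2\langle f(0),p\rangle\ge\varepsilon$. But (3) and Lemma 2, applied to $T$ and to $S_a$, would give $p\in\Omega$, a contradiction.

Put $t_n=\|x_n\|^2-\frac\nu2r_n$. By (3), $t_n\ge\frac12\|x_n\|^2$. For large $n$ we have $L\alpha_n\le\nu/2$, and (14) yields
$$t_{n+1}\le(1-c\alpha_n)t_n+\varepsilon\alpha_n+\gamma_n' .$$
By Lemma 6, $\limsup t_n\le\varepsilon/c$. Since $\varepsilon$ is arbitrary, $x_n\to0$. □

Suzuki [21] showed that (C1) alone does not suffice for Halpern's iteration. For (2), it does not suffice even when $T$ is asymptotically regular. The construction below borrows two devices from the examples of Genel and Lindenstrauss [22] and Hundal [23]: Kirszbraun extension, and slow turning by projections.

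**Example 1.** *There are data satisfying all the hypotheses of Theorem 1, with $k_n=\lambda_n=1$ and $\alpha_n>0$, for which (2) does not converge weakly.*

*The mapping.* Let $H=L^2(\mathbb R)$. For $k\in\mathbb Z$, put $\tau_k=k$ if $k\le0$ and $\tau_k=\sqrt k$ if $k\ge0$. Let $e_k=\mathbf 1_{[\tau_k,\tau_k+1]}$. The increments $\delta_k=\tau_{k+1}-\tau_k\le1$ are nonincreasing and tend to $0$ as $k\to\infty$. Since $\langle e_k,e_l\rangle=(1-|\tau_k-\tau_l|)^+$, we have $\langle e_{k+1},e_{l+1}\rangle\ge\langle e_k,e_l\rangle$.

Let $C$ be the closed convex cone generated by all the $e_k$, and $C_+$ the one generated by those with $k\ge0$. The map $te_k\mapsto te_{k+1}$, for $t\ge0$ and $k\ge-1$, is nonexpansive. By Kirszbraun's theorem it has a nonexpansive extension to $H$. Composing with $P_{C_+}$ gives a nonexpansive extension $R:H\to C_+$. Define $T:C\to C$ by
$$Tx=\sum_{k\le-2}\langle x,e_k\rangle e_{k+1}+R\big(x\mathbf 1_{[-1,\infty)}\big).$$
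The two summands are supported in $(-\infty,0]$ and $[0,\infty)$ respectively, so $T$ is nonexpansive. Also $T0=0$ and
$$T(te_k+t'e_l)=te_{k+1}+t'e_{l+1}\qquad(t,t'\ge0,\ k\ge-1,\ l\le-2). \tag{15}$$
Letting $t\to\infty$ in $\|Tx-te_{k+1}\|\le\|x-te_k\|$ gives
$$\langle Tx,e_{k+1}\rangle\ge\langle x,e_k\rangle\ge0\qquad(x\in C,\ k\in\mathbb Z). \tag{16}$$

*Asymptotic regularity.* Let $x=\sum c_ke_k$ be a finite sum with $c_k\ge0$, and let $x'=\sum c_ke_{k+1}$. By (16), $\langle Tx,x'\rangle\ge\|x\|^2\ge\|Tx\|^2$. Therefore
$$\|Tx-x\|^2\le2\langle Tx,x'-x\rangle\le2\|x\|\,\|x'-x\| .$$
Since $e_{k+1}-e_k=\mathbf 1_{[\tau_k+1,\tau_{k+1}+1]}-\mathbf 1_{[\tau_k,\tau_{k+1}]}$, we have $\|x'-x\|\le2(\sum c_k^2\delta_k)^{1/2}$. Moreover, $c_k\le\langle x,e_k\rangle$ and $\sum c_k^2\le\|x\|^2$. Thus for each $m\ge0$,
$$\|Tx-x\|^2\le4\|x\|\Big(\sum_{k\le m}\langle x,e_k\rangle^2+\delta_m\|x\|^2\Big)^{1/2}. \tag{17}$$
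By continuity, (17) holds on all of $C$.

Now fix $x\in C$. The $e_k$ with $k<0$ are orthonormal, so
$$\sum_{k<0}\langle T^ix,e_k\rangle^2=\sum_{k<-i}\langle x,e_k\rangle^2\to0 .$$
For fixed $k\ge0$, (16) gives
$$\frac1N\sum_{i=1}^N\langle T^ix,e_k\rangle\le\Big\langle T^Nx,\frac1N\sum_{l=k}^{k+N-1}e_l\Big\rangle\to0,$$
because the averaged function has $L^1$ norm $1$ and supremum $O(N^{-1/2})$. Hence $\liminf_i\sum_{k\le m}\langle T^ix,e_k\rangle^2=0$. By (17), the nonincreasing sequence $\|T^{i+1}x-T^ix\|^2$ has limit at most $4\sqrt{\delta_m}\|x\|^2$, for every $m$. So $T$ is asymptotically regular.

*The remaining data.* Let $n_1=16$, $n_{j+1}=n_j^2$ and $L_j=n_j/4$. For $n_j\le n<n_{j+1}$ put
$$p_n=s_n-s_{n_j},\qquad p_n'=s_n-s_{n_{j+1}},\qquad\phi_n=\frac\pi2\min\Big\{1,\frac{n-n_j}{L_j}\Big\}.$$
Set $u_{n_j}=v_{n_j}=e_0$. For $n_j<n<n_{j+1}$, set
$$u_n=\cos\phi_{n-1}\,e_{p_n}+\sin\phi_{n-1}\,e_{p_n'},\qquad v_n=\cos\phi_n\,e_{p_n}+\sin\phi_n\,e_{p_n'} .$$
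By (15), $T^nv_n=u_{n+1}$ for all $n\ge n_1$. At $n=n_{j+1}-1$ this reads $T^ne_{-n}=e_0$.

The functions that occur with nonzero coefficients are $e_0$, the $e_{p_n}$ with $n_j<n\le n_j+L_j$, and the $e_{p_n'}$ with $n_j<n<n_{j+1}$. They form an orthonormal family, for two reasons.

- For $n_j\le n<n_j+L_j$ we have $p_{n+1}\le L_jn\le n^2/4$. Hence $\sqrt{p_{n+1}}-\sqrt{p_n}\ge1$ and $\sqrt{p_{n+1}}\le5n_j/8\le\sqrt{n_{j+1}}-1$. The first positive index of the next block is $n_{j+1}$.
- The numbers $-p_n'$ of block $j$ are distinct and lie in $[n_{j+1}-1,s_{n_{j+1}}]$. These intervals are disjoint for different $j$.

Let $B=\overline{\operatorname{span}}\{v_n:n\ge n_1\}$. Then $P_Be_0=e_0$, and $P_Bu_n=\cos(\phi_n-\phi_{n-1})v_n$ for $n_j<n<n_{j+1}$. Take
$$F=0,\qquad A=I-P_B,\qquad\lambda_n=1,\qquad f\equiv e_0,\qquad x_1=0 .$$
The mapping $A$ is $1$-inverse strongly monotone, $0\in\Omega$, and $z_n=P_CP_Bx_n$. Let $\alpha_{n_j-1}=1/j$ and, for the moment, $\alpha_n=0$ for all other $n$. Then (C1) holds.

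*Divergence.* By induction, $x_n=h_nu_n$ for $n\ge n_1$, where $0\le h_n\le1$, $h_{n_1}=1$ and
$$h_{n_{j+1}}=\frac1{j+1}+\frac j{j+1}h_{n_j}\cos^{L_j}\frac\pi{2L_j}\ge h_{n_j}\Big(1-\frac{\pi^2}{8L_j}\Big).$$
Since $\sum1/L_j<1/3$, we get $h_{n_j}\ge1/2$. Thus $\langle x_{n_j},e_0\rangle\ge1/2$, whereas $\langle x_{n_j+1},e_0\rangle=0$.

Finally, replace each zero $\alpha_n$ by $2^{-n-4}$. All iterates stay in the unit ball and each step is nonexpansive, so every $x_n$ changes by at most $1/8$. The new sequence still has no weak limit. □

## Applications

For the pure fixed point problem, the least odd period controls the limiting error.

**Theorem 5.** *Let $T:C\to C$ be asymptotically nonexpansive with $\operatorname{Fix}(T)\ne\emptyset$, let $f:C\to C$ be a $\rho$-contraction, and let $z=P_{\operatorname{Fix}(T)}f(z)$. Under (C1), (C3) and (C4), the iteration $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nx_n$ satisfies*
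$$\lim_{n\to\infty}\|x_n-z\|\le\frac{\|f(z)-z\|}{(1-\rho)\sqrt{q(T)}} .$$
*For $\rho=0$, equality holds when $T$ is the plane rotation through $2\pi/q$, for every odd $q\ge3$.*

*Proof.* Apply Theorem 2 with $F=0$ and $A=0$, and assume $z=0$. Then $\|x_n\|\to\|w\|$. Taking $v=0$ in (12) gives
$$\|w\|^2\le\rho\|w\|^2+\langle f(0),Gw\rangle .$$
With $P=P_{\operatorname{Fix}(T)}$, we have $\langle f(0),Pw\rangle\le0$ and $\|w-Pw\|\le\|w\|$. By Lemma 5,
$$(1-\rho)\|w\|^2\le\langle f(0),Gw-Pw\rangle\le q(T)^{-1/2}\|f(0)\|\,\|w\| .$$
For $Tx=\zeta x$ on $\mathbb C$ with $\zeta=e^{2\pi i/q}$ and $f\equiv u$, we have $w=\Phi(w)=g(\bar\zeta)u$. So $|w|=|u|/\sqrt q$ by (5). □

The three special cases treated in [5] now hold without boundedness of $C$ and without asymptotic regularity, provided that (C4) is assumed.

**Theorem 6.** *Let $T:C\to C$ be asymptotically nonexpansive with no odd periods, let $f:C\to C$ be a $\rho$-contraction, and let $F$ satisfy (A1)–(A4). Assume (C1), (C3), (C4) and $0<a\le\lambda_n\le b$. Let $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nz_n$, where $z_n$ and $\Omega$ are given by one of the following.*

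1. *$z_n=J_{\lambda_n}x_n$ and $\Omega=\operatorname{Fix}(T)\cap EP(F)$.*
2. *$z_n=P_C(x_n-\lambda_nAx_n)$ and $\Omega=\operatorname{Fix}(T)\cap VI(C,A)$, where $A$ is $\alpha$-inverse strongly monotone and $b<2\alpha$.*
3. *$z_n=J_{\lambda_n}((1-\lambda_n)x_n+\lambda_nSx_n)$ and $\Omega=\operatorname{Fix}(T)\cap EP(F,I-S)$, where $0\le k<1$, $b<1-k$, and $S:C\to C$ satisfies*
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2\qquad(x,y\in C).$$

*If $\Omega\ne\emptyset$, then $x_n\to z=P_\Omega f(z)$.*

*Proof.* Each case follows from Theorem 2(c). In case 1 take $A=0$, which is $\alpha$-inverse strongly monotone for every $\alpha>0$. In case 2 take $F=0$, so that $J_\lambda=P_C$. In case 3, expanding the displayed inequality shows that $A=I-S$ is $\frac{1-k}2$-inverse strongly monotone. □
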